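# Lower Bounds on the Horizon and Computation of Economic MPC with Resetting Convergence Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

This note proves limits on the trade-off between convergence speed, economic performance and computation in Economic Model Predictive Control (EMPC) with convergence filters. The filters of He, Xiong, Li and Du reset their bound below the auxiliary cost of the latest plan, and we quantify the price of this reset. Let $G$ be the transient profit and $C$ the sum of the horizons used. For a scalar linear plant with a quartic cost, a profit $G\ge0$ requires an initial horizon of at least $G+1$ and $C\ge(G+1)(G+2)/2$. These bounds are attained, and they hold for every contraction parameter, horizon schedule and quadratic auxiliary cost if the terminal set lies in the inner half of the state interval. For Lipschitz plants with finitely many inputs and countably many periodic points, a generic auxiliary cost and bounded horizons keep the profit bounded, however weak the contraction. With finitely many inputs and reachable states, a non-resonance condition gives $C=\Omega(G^{3/2})$, and $C=\Omega(G^2)$ for monotone schedules. Both exponents are sharp. Finally, a filter that keeps its unused budget earns arbitrarily large profit on the scalar plant with horizon three and $C\le18G$.

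## 1. INTRODUCTION

Economic Model Predictive Control (EMPC) optimizes an operating cost directly, and dissipativity is the usual guarantee that the closed loop still settles at the best steady state [2]. Without dissipativity, an oscillation may be more profitable than every steady state. A controller that must converge has to abandon the oscillation eventually, and the question is how much it can earn first.

A common way to enforce convergence is to require that an auxiliary cost of the predicted trajectory decreases [3]–[6]. Xiong et al. [7] combined such a constraint with varying horizons. He, Xiong, Li and Du [1] introduced three *convergence filters*, which need no terminal constraint and allow the horizon to grow or shrink. Their bound on the time to reach a neighborhood of the steady state is proportional to $1/\kappa$, where $\kappa$ is a contraction parameter. They propose $\kappa$, the filter and the horizon schedule as means of trading convergence speed against profit and computation, and they leave the quantitative analysis of performance under varying horizons open.

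These works provide guarantees of feasibility, convergence and performance. We know of no lower bound on the horizon or computation that such schemes need to earn a given profit. The closest negative results are the examples in [8], [9], where EMPC postpones a profitable action forever. Those examples involve no contractive constraint. Wang and Hu [10] recognized that monotone decrease can be conservative and relaxed it.

This note starts from the observation in [1, Remark 1] that, as $\kappa\to0$, all three filters tend to the auxiliary cost of the latest plan. Any part of the previous bound that this plan did not use is therefore lost, however small $\kappa$ is. We derive four results from this loss.

1. On a scalar plant with a continuous input, the initial horizon must cover the whole profitable transient. For the auxiliary costs proposed in [1], with a terminal set in the inner half of the state interval, no tuning beats replaying a single open-loop plan (Theorem 1).
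2. For Lipschitz plants with finitely many inputs and countably many periodic points, and for generic auxiliary costs, slow convergence at bounded horizons ends in a net loss (Theorem 2).
3. For non-resonant plants with finitely many inputs and reachable states, horizons up to $\bar N$ with $R$ changes give an entry time of $O(\min\{\bar N^2,\bar N+R\})$, independently of $\kappa$ (Theorem 3). The profit can attain this order (Proposition 1).
4. At a constant horizon, removing the reset preserves the feasibility and entry-time guarantees of [1]. On the scalar plant, it reduces the computation from quadratic to linear in the profit (Theorem 4).

***Notation:*** The integers from $i$ to $j$ form the set $\mathbf I_i^j$. For a real number $y$, we write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. A *word* is a finite sequence of inputs. "Almost every" refers to Lebesgue measure.

## 2. PROBLEM DESCRIPTION

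We use the setting of [1]. The plant is

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbf X\subset\mathbb R^n,\quad u_k\in\mathbf U, \tag{1}$$

with compact constraint sets. The origin is the unique optimal steady state for the economic stage cost $L_e$, and we normalize $L_e(0,0)=0$.

A *design* consists of a positive definite auxiliary stage cost $L_a$, a terminal cost $V\ge0$ and a weight $\lambda\ge1$. It is *admissible* if it satisfies the following standing assumption.

**Assumption 1.** There are $\alpha,d>0$ and a feedback $K$ such that $\mathbf X_f=\{x:V(x)\le\alpha\}\subseteq\mathbf X$ and $L_a(x,u)\ge d$ for $x\notin\mathbf X_f$. On $\mathbf X_f$, the function $V$ lies between two $\mathcal K_\infty$ functions of $\|x\|$, $K(x)\in\mathbf U$, and

$$V(f(x,K(x)))-V(x)\le-L_a(x,K(x)). \tag{2}$$

A *plan* of horizon $N$ is a trajectory $y_0,\dots,y_N$ of (1) with inputs $v_i\in\mathbf U$ and $y_i\in\mathbf X$ for $i<N$. Its costs are

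$$J_e=\sum_{i=0}^{N-1}L_e(y_i,v_i),\qquad J_a=\sum_{i=0}^{N-1}L_a(y_i,v_i)+\lambda V(y_N). \tag{3}$$

At time $k$, the controller has a horizon $N_k\ge1$ and a *budget* $\Pi_k$. It solves

$$\min\{J_e:\ \text{plans of horizon }N_k\text{ with }y_0=x_k\text{ and }J_a\le\Pi_k\}. \tag{4}$$

Solutions are global minimizers, and ties may be broken arbitrarily. The horizon and budget are required to satisfy

$$\Pi_k\le N_kd+\lambda\alpha. \tag{5}$$

A plan that avoids $\mathbf X_f$ has $J_a>N_kd+\lambda\alpha$, so every feasible plan visits $\mathbf X_f$ [1, Lemma 2].

The applied input $u_k$ is the first input $u^*_{0|k}$ of the chosen plan, except that $u_k=K(x_k)$ when $y_0$ is the only state of that plan in $\mathbf X_f$. Optimization stops at the *entry time* $T$, the first time at which the state lies in $\mathbf X_\psi=\{x:V(x)\le\psi\}$, where $0<\psi\le\alpha$. From then on, $K$ is applied.

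Let $V_k^e$ be the auxiliary cost of the plan chosen at time $k$. For $\kappa\in(0,1]$, the third filter of [1] is

$$\Pi^3_{k+1}=V_k^e-\kappa L_a(x_k,u^*_{0|k}). \tag{6}$$

The other two have the form $(1-\kappa)V_k^e+\kappa\hat J$, where $\hat J$ is either the least auxiliary cost at $x_{k+1}$ or the cost of a shifted plan. Their convergence proof rests on their being at most $\Pi^3_{k+1}$ [1, (30), (40)]. The next definition therefore includes every closed loop to which that proof applies, even if the filter is switched online.

**Definition 1.** A *run* is a closed-loop trajectory generated as above up to time $T$, with any horizons and budgets for which (4) is feasible and (5) holds. It is *resetting* if $\Pi_{k+1}<V_k^e$ for all $k\le T-2$.

In a resetting run,

$$V_0^e>V_1^e>\dots>V_{T-1}^e. \tag{7}$$

We measure the *profit* and the *computation* of a run by

$$G=-\sum_{k=0}^{T-1}L_e(x_k,u_k),\qquad C=\sum_{k=0}^{T-1}N_k. \tag{8}$$

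The second quantity counts predicted stages. It matches the roughly linear dependence of solver time on the horizon reported in [1].

Our lower bounds allow arbitrary schedules, whereas the runs that attain them obey the horizon rule of [1, (14) and Iterative Process 3]. With filter (6), this rule permits every $N_{k+1}\ge\max\{F_k-1,1\}$ that satisfies (5), where $F_k$ is the first index at which the plan chosen at time $k$ lies in $\mathbf X_f$.

## 3. AN EXACT LOWER BOUND FOR A SMOOTH PLANT

This section first describes the optimal plans of a scalar plant and then bounds its closed-loop profit.

### 3.1 The Plant and Its Optimal Plans

Consider

$$f(x,u)=u,\qquad \mathbf X=\mathbf U=[-1,1],\qquad L_e(x,u)=u^2g(x,u), \tag{9}$$

where $g(x,u)=100(1+xu)-2u-1$. The origin is the unique optimal steady state. Since $L_e(1,-1)=1$ and $L_e(-1,1)=-3$, alternating between $1$ and $-1$ earns one unit per step on average. The plant is therefore not dissipative.

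We allow every admissible design with $\mathbf X_f\subseteq[-\frac12,\frac12]$ and

$$L_a(x,u)=b_0+b_1x^2+b_2u^2\quad\text{for }|x|>\tfrac12, \tag{10}$$

where $b_0,b_1,b_2\ge0$. Put $a=b_0+b_1+b_2>0$. This class contains both choices proposed in [1]: quadratic costs $qx^2+ru^2$, and the flattened cost [1, (45)], which equals $d+bx^2$ outside $\mathbf X_f$. One instance is $L_a=x^2+u^2$, $V=x^2$, $K=0$ and $\alpha=d=1/4$.

Call $(x,u)$ an *upswing* if $g(x,u)\le0$. An upswing satisfies $0\le100(1+xu)\le2u+1\le3$, and hence $x\le-0.97$ and $u\ge0.97$. Every other pair has $L_e\ge0$, with equality only for $u=0$. For a plan, define

$$S=\sum_{i=1}^Ny_i^2,\qquad E=\sum_{i=1}^Ny_i^2(1+y_{i-1}y_i). \tag{11}$$

**Lemma 1.** Every plan satisfies

$$J_e\ge94E-S-2(y_0)_-^3. \tag{12}$$

**Proof.** For $x,u\in[-1,1]$, we claim that $u_+^3\le x_-^3+3u^2(1+xu)$. This is clear if $u\le x_-$. Otherwise $u>0$, and $(1-u)(1+x_-)\ge0$ gives

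$$u^3-x_-^3\le3u^2(u-x_-)\le3u^2(1-ux_-)\le3u^2(1+xu).$$

Since $y_i^3=(y_i)_+^3-(y_i)_-^3$, summation yields $\sum_{i=1}^Ny_i^3\le(y_0)_-^3+3E$. Substituting this into $J_e=100E-S-2\sum_{i=1}^Ny_i^3$ proves (12). $\square$

Now let $|y_0|\ge0.97$. Call $t\in\mathbf I_0^{N-1}$ *allowed* if $t=0$ or $(-1)^ty_0>0$. For allowed $t$, the *alternating plan of length $t$* has $y_i=(-1)^i\operatorname{sgn}y_0$ for $1\le i\le t$ and $y_i=0$ for $i>t$.

For $t\ge1$, its economic cost is $100(1-|y_0|)-t$ if $y_0>0$, and two less if $y_0<0$. For $t=0$, its economic cost is zero. In all cases,

$$J_a=b_0+b_1y_0^2+at,\qquad J_e\le3-t-2(y_0)_-^3. \tag{13}$$

The following lemma shows that optimal plans stay close to alternating plans, uniformly in the horizon and the budget.

**Lemma 2.** Let $|y_0|\ge0.97$ and let (5) hold. Every optimal plan has an allowed index $s$ with the following properties.

(i) The states $y_0,\dots,y_s$ are nonzero and alternate in sign, and all later states are zero. If $s\ge1$, then $(y_{s-1},y_s)$ is an upswing.

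(ii) The auxiliary cost satisfies

$$b_0+b_1+a\left(s-\tfrac12\right)\le J_a\le b_0+b_1+as. \tag{14}$$

Moreover, if $|y_0|=1$ and the longest alternating plan is feasible, then it is the only optimal plan.

**Proof.** Part 1 bounds $E$, Part 2 proves (i) and (ii), and Part 3 proves the last assertion.

**Part 1.** Let $I$ be the set of $i\in\mathbf I_1^{N-1}$ for which both $|y_{i-1}|$ and $|y_i|$ exceed $1/2$, and put $S'=\sum_{i\in I}y_i^2$. For the other $i\in\mathbf I_1^{N-1}$ we have $1+y_{i-1}y_i\ge1/2$. Hence

$$S\le S'+2E+1.$$

For each $i\in I$, stage $i-1$ contributes $b_2y_i^2$ to $J_a$, and stage $i$ contributes $b_0+b_1y_i^2$. Therefore

$$J_a\ge b_0+b_1y_0^2+aS'.$$

Let $t$ be the largest allowed integer not exceeding $S'$. Since $S'\le N-1$, we have $t>S'-2$. By (13), the alternating plan of length $t$ is feasible. Optimality, (12) and (13) then give

$$94E\le3+S-t\le6+2E,$$

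so $E<1/15$.

**Part 2.** Let $s$ be the last index for which $(y_{s-1},y_s)$ is an upswing, or $s=0$ if there is none. In both cases $|y_s|\ge0.97$. Replacing all later states by zero does not increase $J_a$, and it strictly decreases $J_e$ unless they are zero already. By optimality, they are zero.

If $i\ge1$ and $|y_i|\ge3/4$, then $1+y_{i-1}y_i\le16E/9<1/4$. Thus $y_{i-1}$ has the opposite sign and $|y_{i-1}|\ge3/4$. Backward induction from $s$ shows that $y_0,\dots,y_s$ alternate and have modulus at least $3/4$. The plan visits $\mathbf X_f$, so $s\le N-1$. If $s\ge1$, then $y_s>0$. Hence $s$ is allowed and (i) holds.

Furthermore,

$$0\le s-S=\sum_{i=1}^s(1-y_i^2)\le2\sum_{i=1}^s(1+y_{i-1}y_i)\le\tfrac{32}{9}E<\tfrac14 .$$

By (10), $J_a=b_0(s+1)+b_1(y_0^2+S)+b_2S$. Since $0\le1-y_0^2<1/4$, this proves (14).

**Part 3.** Let $t$ be the largest allowed integer, so that $S\le s\le t$. The case $t=0$ is immediate. For $t\ge1$ and $|y_0|=1$, the alternating plan costs exactly $-t-2(y_0)_-^3$. Optimality and (12) force $S\ge t$. Thus $S=s=t$, and (i) identifies the plan. $\square$

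### 3.2 Closed-loop Profit

The index $s$ changes parity with the sign of the state. It must therefore fall at every step of an oscillation, regardless of $\kappa$.

**Theorem 1.** Consider plant (9) with $x_0=1$ and any admissible design satisfying (10) and $\mathbf X_f\subseteq[-\frac12,\frac12]$. Every resetting run with $G\ge0$ satisfies

$$N_0\ge G+1,\qquad T\ge G+1,\qquad C\ge\tfrac12(G+1)(G+2). \tag{15}$$

For every even integer $G\ge0$, filter (6) with $\kappa=1$, a sufficiently large $\lambda$ and a horizon that decreases by one per step attains all three bounds.

**Proof.** **Part 1.** Let $k_1<\dots<k_m$ be the times before $T$ at which $(x_k,u_k)$ is an upswing. The $2m+1$ times

$$0<k_1<k_1+1<k_2<\dots<k_m<k_m+1$$

all have $|x_k|\ge0.97$. They precede $T$, and Lemma 2 assigns an index $s$ to each.

At time $0$ and at each $k_j+1$, the state is positive, so $s$ is even. At time $k_j$, the state is negative and lies outside $\mathbf X_f$. The nonzero applied input is then the first input of the plan, so $s\ge1$ and $s$ is odd.

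By (7) and (14), these indices cannot increase. Their parities alternate, so they decrease strictly. Since $N_k\ge s+1$, the horizons at the listed times are at least $2m+1,2m,\dots,1$.

It remains to show that $G\le2m$. Each upswing costs at least $-3$. The step before it has input $-(1-\epsilon)$ with $0\le\epsilon\le0.03$, and costs at least

$$(1-\epsilon)^2(1+98\epsilon)\ge1.$$

All remaining steps have nonnegative cost. This proves (15).

**Part 2.** Given $m\ge0$, take $\Pi_0=b_0+b_1+2ma$, $\lambda\ge\max\{1,\Pi_0/\alpha\}$ and $N_k=2m+1-k$. Suppose that

$$x_k=(-1)^k,\qquad \Pi_k=b_0+b_1+(2m-k)a.$$

Then (5) holds, and the longest alternating plan has auxiliary cost exactly $\Pi_k$. By Lemma 2 it is chosen, and (6) reproduces the same relations at time $k+1$ if $k<2m$. Since $F_k=N_k$, the horizon rule is respected. The state reaches zero at $T=2m+1$, with $G=2m$ and equality in (15). $\square$

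**Remark 1.** The run in Part 2 replays its first plan. On this plant, smaller values of $\kappa$, filter switching and horizon adaptation offer no improvement over that replay in any of the three quantities in (15).

## 4. LOWER BOUNDS FOR FINITE INPUT SETS

This section shows that the loss at the reset is typical when $\mathbf U$ is finite, as it is for on/off actuators and scheduling decisions. We first treat continuous states and then derive rates for finitely many reachable states.

### 4.1 Continuous States

**Assumption 2.** The set $\mathbf U$ is finite and $L_e$ is continuous. The maps $f(\cdot,u)$ and $V$ are locally Lipschitz on $\mathbb R^n$. Each $L_a(\cdot,u)$ agrees at every point with one of finitely many locally Lipschitz functions on $\mathbb R^n$. For each nonempty word, the corresponding composition of maps $f(\cdot,u)$ has at most countably many fixed points in $\mathbf X$.

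The last condition holds for contractive plants, and for $x^+=Ax+Bu$ whenever no eigenvalue of $A$ is a root of unity.

Let $p_\theta$ be the polynomial of degree at most $n+1$ with coefficient vector $\theta\in\mathbb R^D$, and put $h_\theta(x)=\|x\|^4p_\theta(x)$. We perturb the design by the cost rotation familiar from [2]:

$$L_a^\theta(x,u)=L_a(x,u)+h_\theta(x)-h_\theta(f(x,u)),\qquad V^\theta=V+h_\theta/\lambda. \tag{16}$$

Only the values on a bounded set enter (4), so $h_\theta$ may be cut off outside it. The perturbation is of fourth order at the origin. In particular, a quadratic design satisfying (2) with a quadratic margin remains admissible for small $\theta$, after adjusting $\alpha$ and $d$.

The perturbation adds $h_\theta(y_0)$ to the auxiliary cost of every plan. For horizons up to $\bar N$, this cost therefore equals $\Phi(y_0)+h_\theta(y_0)$, where $\Phi$ belongs to a finite family $\mathcal F_{\bar N}$ of locally Lipschitz functions independent of $\theta$. Let $\mathcal F=\bigcup_{\bar N}\mathcal F_{\bar N}$.

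The next lemma uses a dimension count of the kind used in embedding theory [11].

**Lemma 3.** Under Assumption 2, almost every $\theta$ has the following property. Let $(x_j)_{j\le1}$ be a backward infinite trajectory in $\mathbf X\setminus\{0\}$. If there are $\Phi_j\in\mathcal F$ and $c\in\mathbb R$ such that

$$\Phi_j(x_j)+h_\theta(x_j)=c\quad\text{for all }j\le1, \tag{17}$$

then $x_0=x_1$.

**Proof.** By polynomial interpolation, the values of $h_\theta$ at any $n+2$ or fewer distinct nonzero points are linearly independent functions of $\theta$.

**Part 1.** Suppose the trajectory contains $n+2$ distinct states. They are images of the earliest one, $x$, under words. Fix these words and the corresponding functions in $\mathcal F$. There are countably many such choices.

The $n+2$ equations (17) form a linear system in $\theta$ of full row rank, with coefficients that are locally Lipschitz in $(x,c)$. On the open set where a given maximal minor is nonzero, we can solve for $n+2$ coordinates of $\theta$. Thus $\theta$ is a locally Lipschitz function of $x$, $c$ and its other $D-n-2$ coordinates. These are $D-1$ variables, so the resulting values of $\theta$ form a null set in $\mathbb R^D$. We discard all these null sets.

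**Part 2.** For the remaining $\theta$, the trajectory takes at most $n+1$ values. Some state therefore repeats before time zero and is a fixed point of a nonempty word. Hence $x_0$ and $x_1$ belong to the set of images of such fixed points under words. This set is countable and independent of $\theta$.

For distinct nonzero $y,y'$ in it and $\Phi,\Phi'\in\mathcal F$, the equation $\Phi(y)+h_\theta(y)=\Phi'(y')+h_\theta(y')$ defines a hyperplane in $\theta$. Discarding these countably many hyperplanes leaves only $x_0=x_1$. $\square$

**Theorem 2.** Let Assumption 2 hold. For almost every $\theta$ for which (16) is admissible, and for all $\bar N\ge1$ and $\rho>0$, there are $B<\infty$ and $\gamma>0$ with the following property. Every resetting run of this design with $N_k\le\bar N$ and $\|x_k\|\ge\rho$ for $k<T$ satisfies

$$G\le B-\gamma T. \tag{18}$$

The constants do not depend on $\kappa$, the filter, the schedule or the initial state. They also serve every admissible design whose stage cost and weighted terminal cost are uniformly close enough to those of (16).

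**Proof.** Put $\mathbf Y=\{x\in\mathbf X:\|x\|\ge\rho\}$.

**Part 1.** There are $\epsilon,\gamma>0$ such that $L_e(x,u)\ge\gamma$ whenever $x\in\mathbf Y$ and $\|f(x,u)-x\|<\epsilon$. Otherwise, compactness would give a nonzero steady state with $L_e\le0$. Call a step *moving* if it displaces the state by at least $\epsilon$.

**Part 2.** Fix $\theta$ as in Lemma 3. We claim that there is an integer $\ell\ge1$ with the following property. If $x_{-\ell},\dots,x_1$ is a trajectory in $\mathbf Y$ whose last step is moving, and $\Phi_j\in\mathcal F_{\bar N}$, then two of the numbers $\Phi_j(x_j)+h_\theta(x_j)$ differ by at least $1/\ell$.

Suppose there is a counterexample for every $\ell$. Along a diagonal subsequence, the state at each index converges, while the input and the function at that index are eventually constant. The limit satisfies (17) with $\|x_1-x_0\|\ge\epsilon$, contrary to Lemma 3.

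**Part 3.** Consider any admissible design whose auxiliary costs differ from those of (16) by at most $1/(4\ell)$ on plans of horizon at most $\bar N$. These costs have a common upper bound $W$. By Part 2 and (7), each moving step $k\in\mathbf I_\ell^{T-2}$ satisfies

$$V^e_{k-\ell}-V^e_{k+1}\ge1/(2\ell).$$

Each decrement $V_j^e-V_{j+1}^e$ occurs in at most $\ell+1$ of these differences. The run therefore has at most $M=(\ell+1)(1+2\ell W)$ moving steps. Every other step costs at least $\gamma$, so (18) holds with $B=M(\gamma+\max_{\mathbf X\times\mathbf U}|L_e|)$. $\square$

**Remark 2.** The condition $\|x_k\|\ge\rho$ holds automatically if $\mathbf X_\psi$ contains the ball of radius $\rho$. Theorem 2 applies even when the plant has profitable periodic orbits. Its proof does not use the optimality of the plans.

### 4.2 Finitely Many Reachable States

Suppose that $\mathbf U$ is finite and that plans from $x_0$ reach only finitely many states. Form a directed multigraph on these states, with an edge from $x$ to $f(x,u)$ for each vertex $x\in\mathbf X$ and each $u\in\mathbf U$. Plans are walks in this graph.

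For a simple cycle $\sigma$, possibly a loop, let $w_\sigma=(\ell_\sigma,a_\sigma,e_\sigma)$ consist of its length and its sums of $L_a$ and $L_e$.

**Assumption 3 (non-resonance).** If the vectors $w_\sigma$ of three distinct simple cycles are linearly dependent, then they satisfy a nontrivial linear relation with integer coefficients.

**Remark 3.** Assumption 3 is clear if both stage costs are rational on the edges. It also holds in two further cases.

- *For every $L_a$, if $L_e$ is rational and no three simple cycles have the same mean economic cost.* Any three vectors $(\ell_\sigma,e_\sigma)$ then span the plane. Up to scale, they satisfy exactly one relation, and it is rational.
- *For almost every assignment of edge costs.* The edge-incidence vectors of three distinct simple cycles are independent, because a relation would force one cycle to contain another. The determinant of their vectors $w_\sigma$ is thus a nonzero polynomial in the costs. Adding constants to normalize the costs at the origin does not change it.

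We now describe the auxiliary costs that optimal plans can have. Related counts of Pareto-optimal values are known for integer rewards [12] and for random coefficients [13]. Our argument uses the classical decomposition of a walk into a path and cycles.

**Lemma 4.** Under Assumption 3, there is a finite set $\mathcal T$ of *types* $(z,\ell_0,a_0,\sigma,\sigma')$, depending only on the graph and its edge costs, such that every optimal plan satisfies

$$N=\ell_0+\mu\ell_\sigma+\mu'\ell_{\sigma'},\qquad J_a=a_0+\lambda V(z)+\mu a_\sigma+\mu'a_{\sigma'} \tag{19}$$

for some type and some integers $\mu,\mu'\ge0$. Here $z$ is a vertex, $\ell_0\ge0$, and $\sigma,\sigma'$ are simple cycles.

**Proof.** For each triple of distinct simple cycles, choose a nonzero $\zeta\in\mathbb Z^3$ as follows. If their vectors are dependent, take $\sum_j\zeta_jw_j=0$. If they are independent, take

$$\sum_j\zeta_j\ell_j=0,\qquad\sum_j\zeta_ja_j<0,\qquad\sum_j\zeta_je_j<0.$$

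These conditions define a nonempty open cone in a rational plane, so an integer solution exists. Let $H\ge1$ bound the absolute values of the entries of all chosen vectors.

Decompose the edges of an optimal plan into a simple path, possibly empty, and simple cycles with multiplicities. Suppose three cycles have multiplicity greater than $H$, and add their vector $\zeta$ to these multiplicities. They remain positive. The set of edges used and all differences between out-degree and in-degree are unchanged. By Euler's theorem, the new edges form a plan with the same endpoints and horizon.

In the independent case, both costs decrease, contradicting optimality. In the dependent case, both costs are unchanged, so the new plan is optimal. Since $\zeta$ has a negative entry, we can repeat the change until one of the three multiplicities is at most $H$.

Continuing in this way leaves at most two cycles of multiplicity greater than $H$. These are $\sigma$ and $\sigma'$, with zero coefficients in (19) if fewer remain. There are finitely many possibilities for the path and the other multiplicities, which determine $z$, $\ell_0$ and $a_0$. $\square$

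**Theorem 3.** Suppose the inputs and reachable states are finite in number and Assumption 3 holds. There is a constant $c$, depending only on the graph and its edge costs, with the following property. In every resetting run, each horizon value $N$ is used at most $cN$ times. If $\bar N=\max_kN_k$ and the horizon changes $R$ times, then

$$\max\{T,G\}\le c\,\min\{\bar N^2,\ \bar N+R,\ C^{2/3}\}. \tag{20}$$

If the schedule is monotone, in particular constant, then $\max\{T,G\}\le c\,C^{1/2}$.

**Proof.** The profit per step is bounded, so it suffices to bound $T$. Assign a representation (19) to each step.

**Part 1.** For a given type and horizon $N$, there are at most $N+1$ pairs $(\mu,\mu')$. By (7), none occurs twice. Hence $N$ is used at most $2|\mathcal T|N$ times.

For any $y\ge1$, there are therefore $O(y^2)$ steps with $N_k\le y$, and at most $C/y$ other steps. The choices $y=\bar N$ and $y=C^{1/3}$ give the first and third bounds in (20).

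**Part 2.** If two steps have the same type and horizon, their auxiliary costs differ by an integer multiple of $a_\sigma-a_{\sigma'}\ell_\sigma/\ell_{\sigma'}$. The difference is nonzero by (7). Its modulus is thus at least some $\delta>0$ depending only on $\mathcal T$.

Let $\bar L$ be the largest value of $L_a$ on an edge. List in time order the steps of one type with $N_k\le y$. By (19), their auxiliary costs lie in an interval of length $\bar Ly$. At most $\bar Ly/\delta$ consecutive pairs in the list can have equal horizons, and at most $R$ can have different horizons. Taking $y=\bar N$ gives

$$T\le|\mathcal T|\,(1+R+\bar L\bar N/\delta).$$

For a monotone schedule, at most $y$ consecutive pairs in the list have different horizons. Hence $T\le O(y)+C/y$, and we take $y=C^{1/2}$. $\square$

The entry-time bound of [1, Theorem 2] diverges as $\kappa\to0$. For these plants, (20) replaces it by a bound independent of $\kappa$, $\lambda$ and $\psi$.

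## 5. DISCUSSION ON FILTER DESIGN AND EXTENSIONS

This section shows that the obstruction in Theorem 1 is caused by the reset, and then discusses the scope of the lower bounds.

Consider the *carry-over filter*

$$\Pi_{k+1}=\Pi_k-\kappa L_a(x_k,u_k). \tag{21}$$

Storing unused slack is an established idea, found in the average constraints of [2] and in the scheme of Soloperto, Köhler and Allgöwer [14]. The new point here is its quantitative separation from all resetting filters. As in [1], let $\tau>0$ be a lower bound on $L_a$ over $(\mathbf X\setminus\mathbf X_\psi)\times\mathbf U$.

**Theorem 4.** (i) Let Assumption 1 hold, let the horizon be constant, and suppose (4) is feasible and (5) holds at time zero. Under (21), problem (4) is recursively feasible and $T\le\Pi_0/(\kappa\tau)$.

(ii) For the plant, initial state and designs of Theorem 1, take $N_k=3$, $\Pi_0=b_0+b_1+3a$ and $\lambda\alpha\ge\Pi_0$. For every $\kappa\in(0,1]$, filter (21) gives

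$$G\ge1/\kappa,\qquad C\le18/\kappa\le18G.$$

**Proof.** **Part 1.** We use the candidate of [1, Lemma 3]. Let $j$ be the last index at which the chosen plan lies in $\mathbf X_f$. Follow that plan up to index $j$, and then apply $K$ until the horizon is $N+1$. By (2) and $\lambda\ge1$, the resulting auxiliary cost is at most

$$\sum_{i<j}L_a(y_i,v_i)+\lambda V(y_j)\le V_k^e.$$

The last inequality holds because either $j=N$ or $V(y_j)\le\alpha<V(y_N)$.

The first input of this extended plan is $u_k$. Deleting its first step gives a plan from $x_{k+1}$ of cost at most $V_k^e-L_a(x_k,u_k)\le\Pi_{k+1}$. Condition (5) persists because the budget decreases. The budget is nonnegative and falls by at least $\kappa\tau$ per step, which proves (i).

**Part 2.** Suppose $x_k=1$ and $\Pi_k\ge b_0+b_1+2a$. By Lemma 2, the chosen inputs are $(-1,1,0)$ at time $k$ and $(1,0,0)$ at time $k+1$. These two steps earn $2$, return the state to $1$ and consume $2\kappa a$ of the budget. This happens $\lfloor1/(2\kappa)\rfloor+1$ times and earns more than $1/\kappa$.

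The rest of the run loses nothing. At a state $x_k\ge0.97$, Lemma 2 gives $s\in\{0,2\}$. If $s=0$, the run ends at no further cost. If $s=2$, the inputs $(y_1,y_2,0)$ have economic cost at most zero, because the zero inputs are feasible.

In the latter case $y_1\le-0.97$. At the next step, the inputs $(y_2,0,0)$ are feasible, and Lemma 2 gives $s\le1$. That step therefore costs at most $L_e(y_1,y_2)$. The two steps together cost at most zero, and they lead either to the origin or to a state at least $0.97$. Thus $G\ge1/\kappa$.

Every step except the last has $|x_k|,|u_k|\ge0.97$, and so $L_a\ge0.9a$. Since $\Pi_0\le4a$, we obtain $T\le1+4/(0.9\kappa)\le6/\kappa$. Finally, $C=3T$. $\square$

With the same design and initial horizon, Theorem 1 limits every resetting filter to $G\le2$.

**Terminal constraints.** The lower bounds in Theorems 1–3 remain valid if (5) is replaced by the constraint $y_N\in\mathbf X_f$ or $y_N=0$. The comparison plans in Lemma 2 end at the origin, the exchanges in Lemma 4 preserve the final state, and Theorem 2 does not use (5). The reset enters only through (7). The bounds therefore also apply to schemes of the kind studied in [3]–[6] whenever they solve (4) with such a constraint and enforce (7).

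**Scope.** Theorem 1 is a worst-case result. With continuous inputs, the budget constraint may be active at every step, in which case the reset discards nothing. We make no claim about the reactor simulated in [1]. Theorem 2 gives no rate for the growth of $B$ with $\bar N$.

## 6. ILLUSTRATIVE EXAMPLE

A plant with three reachable states shows that the orders in Theorem 3 are sharp. Let $\mathbf X=[-4,4]$, $\mathbf U=\{0,1,2\}$, $x_0=1$ and

$$f(x,0)=0,\qquad f(x,1)=f(x,2)=-x,\qquad L_e(x,u)=u(1-2x^2). \tag{22}$$

Take $L_a=x^2+\pi u^2$, $V=x^2$, $K=0$, $\lambda=1$, $\alpha=d=16$ and $\psi=1/2$. Assumption 1 holds with $\mathbf X_f=\mathbf X$. The seven simple cycles have mean economic costs $0,1,2,-1,-\frac32,-\frac32,-2$, so Assumption 3 holds by Remark 3.

**Proposition 1.** For all integers $N\ge1$ and $R\ge0$, the algorithm of [1] with filter (6) can be tuned to produce each of the following runs of (22):

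(i) a run with constant horizon $N$, $G=N$ and $C=N(N+1)$;

(ii) a run with horizons at most $N$, $G\ge N^2/8-1$ and $C\le3(G+1)^{3/2}$;

(iii) a run with horizons at most $N$, at most $R$ horizon changes, and $G\ge\frac1{16}\min\{N^2,N+R\}$.

**Proof.** Put $a_1=1+\pi$ and $a_2=1+4\pi$, so that $3a_1<a_2<4a_1$. A nonzero input at the origin increases both costs. An optimal plan from $\pm1$ therefore consists of nonzero inputs followed by zeros. If it contains $m_1$ ones and $m_2$ twos, then

$$-J_e=P(m):=m_1+2m_2,\qquad J_a=v(m):=1+a_1m_1+a_2m_2. \tag{23}$$

The constant in $v$ is the cost of the step to the origin, or the terminal cost if there is no such step. All runs below start from $\Pi_0=1+Na_1$. Since $F_k=0$, the horizon rule requires only (5).

**Part 1.** Keep the horizon at $N$ and take $\kappa=1$. Under a budget $1+ja_1$ with $j\le N$, the only optimal counts are $(j,0)$, because $a_2>2a_1$. Each step with $j\ge1$ earns $1$ and lowers $j$ by one. The step with $j=0$ ends the run. This proves (i).

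**Part 2.** Write $|m|=m_1+m_2$. Then

$$v(m)=1+(a_2-a_1)P(m)-(a_2-2a_1)|m|.$$

Suppose the horizon is $|m|$ and the budget lies in $[v(m),v(m)+a_1]$. Any other counts $m'$ with $|m'|\le|m|$ and $P(m')\ge P(m)$ satisfy

$$v(m')\ge v(m)+a_2-2a_1>v(m)+a_1,$$

so they are infeasible. Every optimal plan thus has counts $m$, and its first step earns at least $1$.

List the nonzero count vectors with $v(m)\le\Pi_0$ in decreasing order of $v$, as $m^0=(N,0),\dots,m^{L-1}=(1,0)$. Their values are distinct because $a_2/a_1$ is irrational. Consecutive values differ by at most $a_1$, since the list contains every $(j,0)$ with $1\le j\le N$. The unit squares based at these vectors and at zero cover the triangle $\{m\in\mathbb R^2_{\ge0}:v(m)\le\Pi_0\}$. Hence

$$L+1\ge\frac{a_1N^2}{2a_2}\ge\frac{N^2}{8}.$$

Choose $\kappa\in(0,1]$ so that $\kappa a_2$ is at most every consecutive gap. Set $N_k=|m^k|\le N$ for $k<L$ and $N_L=1$. By induction, $\Pi_k\in[v(m^k),v(m^k)+a_1]$ and $V_k^e=v(m^k)$ for $k<L$. At time $L$, the budget lies in $[1,1+a_1)$ and the state is sent to the origin. Condition (5) holds throughout, since

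$$\Pi_k\le1+a_2N_k+a_1\le16N_k+16.$$

Thus $G\ge L$ and $C\le N(L+1)\le\sqrt8\,(G+1)^{3/2}$, which proves (ii).

**Part 3.** Follow the schedule of Part 2 for $\min\{R+1,L\}$ steps and then freeze the horizon. The zero inputs remain feasible, the run ends because $\kappa>0$, and no step has negative profit. The better of this run and the run in Part 1 earns at least

$$\max\{N,\ \min\{R+1,\ N^2/8-1\}\}\ge\tfrac1{16}\min\{N^2,N+R\}.$$

This proves (iii). $\square$

**Remark 4.** Assumption 3 cannot be dropped from Theorem 3. Change the profits of the inputs $1$ and $2$ at the states $\pm1$ to $a_1$ and $a_2$. Problem (4) then selects the largest value $v(m)$ within the budget. With constant horizon $N$, $\Pi_0=1+Na_2$ and small $\kappa$, the run visits all $(N+1)(N+2)/2$ values, although $R=0$.

## 7. CONCLUSION

This note established limits on what can be gained by tuning a convergence filter that resets to the latest auxiliary cost. On a smooth scalar plant, and within the stated class of designs, the least computation for an even profit $G$ is exactly $(G+1)(G+2)/2$. Keeping the unused budget makes it linear. Under Assumption 2, generic designs cannot earn unbounded profit at bounded horizons. For non-resonant plants with finitely many inputs and reachable states, varying the horizon can improve the computation from order $G^2$ to order $G^{3/2}$, and no further. The corresponding rate for finite inputs and continuous states remains open.
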